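# From Nominal Well-Posedness to the Hybrid Basic Conditions: How Many Auxiliary States Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid inclusion on a $C^1$-manifold that satisfies the hybrid basic conditions is nominally well-posed. We study the converse for systems whose flow set, jump set, and jump map satisfy these conditions, and whose flow map is only locally precompact. Such a system is nominally well-posed if and only if its solutions are the projections of the solutions to a system that satisfies the basic conditions and has two additional bounded scalar states. We then ask when the auxiliary states can be continuous functions of the original state. If flows are unique in forward time, two such states suffice in every dimension, and one suffices if the set of rest points is also totally disconnected. For set-valued flows there is no bound. For a symmetric periodic differential inclusion taken together with its homogenized limit, the least number of such states equals the least dimension of a space of correctors. Every value from zero to infinity occurs on $\mathbb R^3$.

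## I. Introduction

We study how far the hybrid basic conditions are from being necessary for nominal well-posedness, the property that graphical limits of solutions are solutions. Their sufficiency is a central result on hybrid inclusions [2, Thm. 6.8]. Jirwankar, Ochoa, and Sanfelice recently proved it on $C^1$-manifolds, without a metric or an embedding [1, Thm. IV.6].

### A. On Coordinates and Well-Posedness

The setting of [1] exposes an asymmetry in this result. The conclusion refers only to the topology of the state space, whereas the hypotheses on the flow map refer to its tangent bundle. A nominally well-posed system may therefore violate the basic conditions only because it is written in unsuitable coordinates.

The usual repair is Krasovskii regularization [3], which can add solutions. Averaging suggests a different one. A rapidly oscillating equation and its averaged limit form a single system once the small parameter is treated as a state. The flow map is discontinuous where the parameter vanishes, and the averaging transformation removes this discontinuity without adding solutions. This leads to our question: *can the basic conditions always be restored without changing the solutions, and how many additional states does it take?*

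### B. Existing Representations of Abstract Dynamics

Goebel and Teel [4] develop recurrence theory for nominally well-posed sets of hybrid curves, without reference to data. Topological hybrid systems are studied in [5], and equivalence of systems without uniqueness in [6].

For flows with unique solutions, differentiable representations go back at least to Hájek [7]. Chewning [8] found a continuous flow on $\mathbb R^4$ that is not conjugate to a differential system. The dynamics on an attractor is reproduced by an ordinary differential equation in [9], under Lipschitz and Assouad dimension hypotheses. A class of hybrid systems is embedded into continuous vector fields in [10]. We know of no corresponding results for set-valued flows under state constraints.

### C. Contributions

In all results, the flow set, jump set, and jump map satisfy the basic conditions, and the flow map is locally precompact (Assumption II.1).

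1. We show that nominal well-posedness is equivalent to being the projection of a system that satisfies the basic conditions and has two bounded auxiliary states (Theorem III.1).

2. When flows are unique in forward time, we construct two auxiliary states that are continuous functions of the original state. One suffices if, in addition, the rest points form a totally disconnected set (Theorem IV.1). The latter bound is optimal in every dimension (Example IV.3).

3. For symmetric periodic inclusions together with their homogenized limits, we determine the exact number of auxiliary states of this kind (Theorem V.2). On $\mathbb R^3$ it takes every value in $\mathbb N\cup\{\infty\}$. In particular, motion in a finely layered isotropic medium can fail the basic conditions under every embedding into a finite-dimensional manifold (Example V.3).

*Relation with previous work:* The forward implication is taken from [1]. The auxiliary state in Theorem III.1 guesses the future of a solution, like the prophecy variables of Abadi and Lamport [11]. The proof of Theorem IV.1 adapts Whitney's cross-sections [12] and the globalization of partial actions [13], and uses the Bing maps of Krasinkiewicz and Levin [14], [15]. Correctors come from homogenization theory [16], [17]. Our use of Rademacher's theorem in Theorem V.2 follows the known obstruction to length-preserving embeddings of Finsler manifolds; see [18].

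*Organization:* Section II fixes the setting. Sections III, IV, and V contain the three results above. The Appendix gives the main construction for Theorem IV.1.

## II. Preliminaries

### A. Notation

The closed Euclidean unit ball is $\mathbb B$. To write estimates, we fix a closed $C^1$-embedding of the state manifold $\mathcal M$ in some $\mathbb R^d$. The theorems do not depend on this choice.

An *arc* is a continuous map on an interval $[0,T]$, where $T\ge0$ is its duration. It is *nontrivial* if $T>0$. Arcs $\gamma_i$ converge if their durations $T_i$ converge and the maps $t\mapsto\gamma_i(\min\{t,T_i\})$ converge uniformly. A function $u$ is *$c$-Lipschitz along* $\gamma$ if $u\circ\gamma$ is $c$-Lipschitz.

### B. Geometric hybrid systems

A geometric hybrid system $\mathcal H=(C,F,D,G,\mathcal M)$ is given by
$$\dot x\in F(x),\quad x\in C,\qquad\qquad x^+\in G(x),\quad x\in D,$$
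with $F(x)\subset \mathrm T_x\mathcal M$. Solutions are defined in [1, Def. III.3] and need not be maximal.

**Assumption II.1.** The sets $C$ and $D$ are closed. The map $G$ is nonempty-valued on $D$, and is outer semicontinuous and locally precompact relative to $D$. The map $F$ is locally precompact relative to $C$.

The system satisfies the *basic conditions* [1, Def. III.4] if, in addition, $F$ is outer semicontinuous relative to $C$ and has nonempty convex values on $C$.

**Definition II.2 (Nominal well-posedness).** The system $\mathcal H$ is *nominally well-posed* if the limit of each graphically convergent, locally eventually precompact sequence of solutions is a solution.

The basic conditions imply this property [1, Thm. IV.6(a)]. We do not need the further clause on unbounded sequences in [2, Def. 6.2].

Let $\mathcal F$ be the set of *flow arcs*, that is, absolutely continuous arcs $\gamma$ in $C$ with $\dot\gamma\in F(\gamma)$ almost everywhere. Subarcs and concatenations of flow arcs are flow arcs. Under Assumption II.1 there is a continuous $\rho:C\to\mathbb R_{>0}$ such that
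$$F(x)\subset\bar F(x):=\{v\in \mathrm T_x\mathcal M:|v|\le\rho(x)\}\qquad\forall x\in C.$$
If $\mathcal F$ is closed under convergence of arcs, then by the Arzelà–Ascoli theorem the flow arcs of bounded duration in a compact set form a compact set.

### C. Extensions and embeddings

**Definition II.3.** Let $\hat{\mathcal H}=(\hat C,\hat F,\hat D,\hat G,\mathcal N)$ satisfy the basic conditions.

1. If $\mathcal N=\mathcal M\times\mathbb R^k$, with state $(x,z)$, and the $x$-components of the solutions to $\hat{\mathcal H}$ are exactly the solutions to $\mathcal H$, then $\hat{\mathcal H}$ is an *extension of $\mathcal H$ with $k$ auxiliary states*.
2. An extension is *bounded* if its solutions satisfy $|z|\le1$. It is *static* if they satisfy $z=g(x)$ for a continuous $g:\mathcal M\to\mathbb R^k$.
3. A topological embedding $h:\mathcal M\to\mathcal N$ is a *basic embedding* of $\mathcal H$ if the solutions to $\hat{\mathcal H}$ are exactly the maps $h\circ\phi$ with $\phi$ a solution to $\mathcal H$.

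A static extension gives the basic embedding $x\mapsto(x,g(x))$. Basic embeddings can fail to exist even on the line.

**Example II.4 (A scalar inclusion).** Let $\mathcal M=\mathbb R$, $C=[0,1]$, $D=\varnothing$, $F(0)=\{1\}$, and $F(x)=[\sqrt x,1]$ for $x\in(0,1]$. The flow arcs are the arcs in $C$ with
$$x(t)-x(s)\le t-s\le2\big(\sqrt{x(t)}-\sqrt{x(s)}\big)\qquad\forall s\le t,$$
so $\mathcal F$ is closed.

Suppose that $h$ is a basic embedding. Then $h(0)\in\hat C$, and $0\notin\hat F(h(0))$ because no solution rests at $0$. In a chart, separation and the basic conditions give a linear function $\lambda$ and constants $0<\delta<M$ with $\lambda(\hat F(y))\subset[\delta,M]$ for all $y\in\hat C$ near $h(0)$. The solutions $t^2/4$ and $t$ then yield
$$2\delta\sqrt x\le\lambda(h(x))-\lambda(h(0))\le Mx$$
for all small $x>0$, which is impossible.

## III. A Converse to the Closedness Theorem

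An auxiliary state that is not a function of $x$ can distinguish slow solutions from fast ones through the same point. Two such states are always enough.

**Theorem III.1.** *Let $\mathcal H$ satisfy Assumption II.1. The following are equivalent:*

*(a) $\mathcal H$ is nominally well-posed;*

*(b) $\mathcal F$ is closed;*

*(c) $\mathcal H$ has a bounded extension with two auxiliary states.*

*If these hold and a nontrivial flow arc starts at each point of $C\setminus D$, then the extension can be chosen so that its maximal solutions project to maximal solutions.*

*Proof.* Convergent arcs converge graphically and lie in a compact set, so (a) implies (b).

Assume (c), and lift a sequence as in Definition II.2 to the extension. The lifts are locally eventually precompact. By [1, Lem. II.3 and Thm. IV.6(a)], a subsequence converges graphically to a solution. Since $|z|\le1$, the projection of this limit is the limit of the projections. This gives (a).

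Assume (b). We let $z$ travel around a family of tangent circles, whose radii encode the next piece of the solution.

*Step 1. Coding the flow arcs.* For $i\ge1$, let
$$O_i=\{x\in C:i-1\le|x|\le i\},\qquad K_i=\{x\in C:i-2\le|x|\le i+1\},$$
and discard the indices with $O_i=\varnothing$. Choose $T_i\in(0,1]$ with $T_i\rho\le1$ on $K_i$. A flow arc from $O_i$ of duration at most $T_i$ stays in $K_i$.

Let $S$ be the closure of the set of points of $C$ at which no nontrivial flow arc starts. Let $\Gamma_i$ consist of the flow arcs from $O_i$ that either have duration $T_i$, or are shorter and end in $S$. Every flow arc from $O_i$ of duration at most $T_i$ is an initial piece of a member of $\Gamma_i$. Indeed, by compactness it has a longest continuation of duration at most $T_i$.

The set $\Gamma_i$ is compact and metrizable, so it is a continuous image of the Cantor set. Choose pairwise disjoint Cantor sets $\mathfrak C_i\subset[1/4,1/2]$ of measure zero, and continuous surjections $\mathfrak C_i\ni c\mapsto\gamma_c\in\Gamma_i$. For $c\in\mathfrak C_i$, put
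$$z_c(t)=c\,\big(\sin(2\pi t/T_i),\ 1-\cos(2\pi t/T_i)\big),\qquad t\in[0,T_i].$$
These circles lie in $\mathbb B$ and meet only at the origin. A point $z\ne0$ on one of them determines both $c=|z|^2/(2z_2)$ and $t$.

*Step 2. The data.* Define
$$\begin{aligned}
\hat C&=\{(\gamma_c(t),z_c(t)):c\in\textstyle\bigcup_i\mathfrak C_i,\ t\in\operatorname{dom}\gamma_c\},\\
E(x,z)&=\operatorname{conv}\{\dot z_c(t):(\gamma_c(t),z_c(t))=(x,z)\},\\
\hat F(x,z)&=\bar F(x)\times E(x,z),\qquad \hat D=D\times\mathbb B,\qquad\hat G(x,z)=G(x)\times\{0\}.
\end{aligned}$$
The triples $(\gamma_c(t),z_c(t),\dot z_c(t))$ with $c\in\mathfrak C_i$ form a compact set lying over $K_i$, and the family $\{K_i\}$ is locally finite. Hence $\hat C$ is closed, and $E$ is outer semicontinuous and locally precompact. The basic conditions follow, and all solutions satisfy $|z|\le1$. On $\hat C$, the set $E(x,z)$ is a single vector if $z\neq0$, while $E(x,0)\subset[1,\infty)\times\{0\}$.

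*Step 3. Solutions project to solutions.* Let $(x,z)$ be a flow arc of $\hat{\mathcal H}$ on $[0,T]$, with $T>0$. On each component of $\{t:z(t)\ne0\}$, the radius $c$ is continuous with values in a null set, so it is constant. There $(x,z)=(\gamma_c,z_c)\circ\theta$ for a locally Lipschitz function $\theta$, and $\dot z\in E(x,z)$ gives $\dot\theta=1$. Thus $x$ is a subarc of $\gamma_c$ on the closure of the component.

A component between two zeros of $z$ has length $T_i$, and only finitely many $i$ occur along $x$. So there are finitely many components. Their closures cover $[0,T]$, because $0\notin E(x,0)$. Hence $x$ is a finite concatenation of flow arcs. Initial conditions and jumps project correctly by definition.

*Step 4. Solutions lift.* Let $\phi$ be a solution to $\mathcal H$. Set $z=0$ initially and after each jump. Cut each flow interval from its left end: if $\phi\in O_i$ at a cut, place the next cut $T_i$ later. The cuts do not accumulate at any point of the interval.

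Each piece is an initial piece of some $\gamma_c$ with $c\in\mathfrak C_i$. This includes a final half-open piece, which first extends to its endpoint because it is Lipschitz and $\mathcal F$ is closed. Following $z_c$ on each piece gives a lift of $\phi$. This proves (c).

*Step 5. Maximality.* Under the additional hypothesis, $S\subset D$. Let $\hat\phi$ be a solution to $\hat{\mathcal H}$ whose projection is not maximal. If its domain has no last point, then $\hat\phi$ is precompact, hence Lipschitz, on its last flow interval. It therefore extends to the endpoint.

Otherwise, $\hat\phi$ ends at some $(x,z)$ with $x\in C\cup D$. If $x\in D$, it can jump. If $x\notin D$, then $x\notin S$. In that case it can continue along its current arc $\gamma_c$ if $z\ne0$, and along a new one if $z=0$. So $\hat\phi$ is not maximal. ∎

**Remark III.2.** Every neighborhood of $\mathcal A\times\mathbb B$ contains a set $U\times\mathbb B$ with $U$ a neighborhood of $\mathcal A$. Hence a compact set $\mathcal A$ is uniformly globally pre-asymptotically stable for $\mathcal H$, in the sense of [1], exactly when $\mathcal A\times\mathbb B$ has this property for a bounded extension.

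**Example III.3 (A scalar inclusion, revisited).** The system in Example II.4 is nominally well-posed and has a bounded extension on $\mathbb R^3$, although it has no static extension of any dimension.

## IV. Static Extensions When Flows Are Unique

We say that $\mathcal H$ has *unique flows* if any two flow arcs with the same initial point agree on their common domain. The jump map may still be set-valued, $C$ and $D$ may overlap, and the time for which flow is possible may depend discontinuously on the initial point. A *rest point* is the value of a nontrivial constant flow arc. We denote the set of rest points by $R$.

**Theorem IV.1.** *Let $\mathcal H$ satisfy Assumption II.1, be nominally well-posed, and have unique flows. Then $\mathcal H$ has a static extension with two auxiliary states. If $R$ contains no nonconstant Lipschitz arc, in particular if $R$ is totally disconnected, then one auxiliary state suffices.*

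The reason is that two scalar equations single out the flow arcs among all Lipschitz arcs, whatever the dimension of $\mathcal M$.

**Proposition IV.2.** *Under the hypotheses of Theorem IV.1, there are continuous maps $g,\ell:C\to\mathbb R^2$ and $A:C\to\mathbb R^{2\times d}$ such that a Lipschitz arc $\gamma$ in $C$ is a flow arc if and only if*
$$g(\gamma(t))-g(\gamma(0))=\int_0^t\big(\ell(\gamma)+A(\gamma)\dot\gamma\big)\,ds\qquad\forall t\in\operatorname{dom}\gamma.\tag{1}$$
*If $R$ contains no nonconstant Lipschitz arc, the first row of (1) suffices.*

The proposition is proved in the Appendix.

*Proof of Theorem IV.1.* Keep the one or two rows of (1) that are needed. Extend $g$ continuously to $\mathcal M$, and let $h(x)=(x,g(x))$. Put $\hat C=h(C)$, $\hat D=h(D)$, $\hat G(h(x))=h(G(x))$, and
$$\hat F(h(x))=\{(v,\ell(x)+A(x)v):v\in\bar F(x)\}.$$
Since $h$ is a closed embedding and $\ell,A$ are continuous, the basic conditions hold. The flow arcs of $\hat{\mathcal H}$ are the arcs $h\circ\gamma$ in $\hat C$ such that $\dot\gamma\in\bar F(\gamma)$ and (1) holds. By Proposition IV.2, these are exactly the images of the flow arcs of $\mathcal H$. Initial conditions and jumps correspond by definition. ∎

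**Example IV.3 (An auxiliary state can be necessary).** Let $\mathcal M=\mathbb R^n$ with $n\geq1$, and let $D=\varnothing$. For $j\ge1$, let $Q_j$ be the closed ball with center $2^{-j}e_1$ and radius $2^{-j-2}$. Remove from each $Q_j$ the concentric open ball of half the radius, and let $C$ be the union of the resulting shells and the origin. Let $F$ be the outward unit radial field on each shell, and let $F(0)=\{e_1\}$.

Flows are unique and $R=\varnothing$. Flow arcs that approach the origin have durations tending to zero, so $\mathcal F$ is closed. By Theorem IV.1, one auxiliary state suffices.

Suppose that $h$ is a basic embedding into an $n$-manifold. Then $h(0)\in\hat C$ by closedness, and $0\notin\hat F(h(0))$. As in Example II.4, some nonzero linear function $\lambda$ in a chart increases strictly along flows near $h(0)$. By invariance of domain, for large $j$ the minimum of $\lambda\circ h$ over $Q_j$ is attained on $\partial Q_j$. But each point of $\partial Q_j$ is the end of a nontrivial flow arc in $Q_j$, a contradiction.

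## V. Static Extensions of Rapidly Oscillating Inclusions

For set-valued flows, the number of auxiliary states in a static extension can be any nonnegative integer. We compute it for a class of systems from homogenization.

### A. The system and its correctors

Let $B:\mathbb R^n\rightrightarrows\mathbb R^n$ be Hausdorff continuous and $\mathbb Z^n$-periodic. Suppose that its values are compact, convex, symmetric about the origin, and have nonempty interior. Then $\underline c\,\mathbb B\subset B(y)\subset\overline c\,\mathbb B$ for some positive constants $\underline c,\overline c$.

For $p\in\mathbb R^n$, let $\bar H(p)$ be the least $c$ for which there is a periodic continuous function $\chi$ such that
$$y\mapsto p\cdot y+\chi(y)\ \text{ is $c$-Lipschitz along every solution to }\dot y\in B(y).\tag{2}$$
Segments traversed at speed $\underline c$ are solutions. Hence each such $\chi$ is Lipschitz, the least $c$ is attained by the Arzelà–Ascoli theorem, and $\underline c|p|\le\bar H(p)\le\overline c|p|$.

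By differentiation in one direction and mollification in the other, (2) holds for a Lipschitz $\chi$ exactly when
$$\max_{v\in B(y)}(p+\nabla\chi(y))\cdot v\le c\qquad\text{for almost every }y.\tag{3}$$
Thus $\bar H$ is the effective Hamiltonian [16], [17].

**Definition V.1 (Corrector dimension).** A *corrector* for $p$ is a periodic continuous $\chi$ that satisfies (2) with $c=\bar H(p)$. The *corrector dimension* $\kappa(B)\in\mathbb N\cup\{\infty\}$ is the least value of $\dim\operatorname{span}\{\chi_p:p\in\mathbb R^n\}$, over all choices of one corrector $\chi_p$ for each $p$.

Our correctors are thus subsolutions of the cell problem, and need not be solutions. The homogenized velocity set is
$$\bar B=\{v:|p\cdot v|\le\bar H(p)\ \ \forall p\}.$$
Let $\mathcal H_B$ have state $(x,r)\in\mathbb R^n\times\mathbb R$, flow set $\mathbb R^{n+1}$, empty jump set, and flow map
$$F(x,r)=\begin{cases}B(x/r)\times\{0\},&r\ne0,\\ \bar B\times\{0\},&r=0.\end{cases}$$

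### B. The exact number of auxiliary states

**Theorem V.2.** *For $B$ as above, $\mathcal H_B$ is nominally well-posed. It has a static extension with $k$ auxiliary states if and only if $k\ge\kappa(B)$. If it has a basic embedding into $\mathcal N$, then $\dim\mathcal N\ge\kappa(B)$.*

*Proof.* *Step 1. Nominal well-posedness.* For a corrector $\chi_p$, put $u_p(x,r)=p\cdot x+r\chi_p(x/r)$, with $u_p(x,0)=p\cdot x$. This function is continuous and is $\bar H(p)$-Lipschitz along every flow arc. Hence a limit of flow arcs that lies in $\{r=0\}$ has its difference quotients in $\bar B\times\{0\}$. On $\{r\ne0\}$ the basic conditions hold. So $\mathcal F$ is closed, and Theorem III.1 applies.

*Step 2. The upper bound.* Let $k\ge\kappa(B)$. There are a periodic Lipschitz map $\chi:\mathbb R^n\to\mathbb R^k$ and vectors $c_p$ such that $c_p\cdot\chi$ is a corrector for $p$. Put $g(x,r)=r\chi(x/r)$ and $g(x,0)=0$. Let $M$ bound the speed of $(x,g)$ along flow arcs, and define
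$$P=\{(v,w)\in M\mathbb B:|p\cdot v+c_p\cdot w|\le\bar H(p)\ \ \forall p\}.$$
Let $\hat C$ be the graph of $g$, and let $\hat D=\varnothing$. Let $\hat F$ consist of the vectors $(v,0,w)$ with $(v,w)\in P$, subject to $v\in B(x/r)$ when $r\ne0$. The basic conditions hold, and every flow arc of $\mathcal H_B$ lifts by Step 1.

Conversely, $r$ is constant along a flow arc of $\hat{\mathcal H}$. If $r\ne0$, then $\dot x\in B(x/r)$. If $r=0$, then $z\equiv0$, so $(\dot x,0)\in P$ and $\dot x\in\bar B$.

*Step 3. The derivative of a basic embedding.* Let $h$ be a basic embedding into an $N$-manifold. Work in a chart, over a small closed cube about the origin. Write $h_r=h(\cdot,r)$ and
$$\Psi(x,r)=\hat F(h(x,r))\cap\big(-\hat F(h(x,r))\big).$$
Every point is a rest point. So $h$ takes values in $\hat C$, and $\Psi$ is bounded and upper semicontinuous, with nonempty compact convex symmetric values.

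Flow arcs of $\mathcal H_B$ can be reversed in time. Therefore, an arc $\gamma$ in the cube is a flow arc if and only if $h\circ\gamma$ is absolutely continuous with derivative in $\Psi(\gamma)$ almost everywhere. Applied to segments, this shows that the maps $h_r$ are uniformly Lipschitz.

We claim that
$$\{v:Dh_0(x)v\in\Psi(x,0)\}=\bar B\qquad\text{for almost every }x.\tag{4}$$
For $v\in\mathbb Q^n$, let $E_v$ be the Borel set where $h_0$ is differentiable and $Dh_0(x)v\in\Psi(x,0)$. If $v\in\bar B$, segments in $\{r=0\}$ with velocity $v$ are flow arcs. By the theorems of Rademacher and Fubini, $E_v$ has full measure.

Suppose that $v\notin\bar B$ and $E_v$ has positive measure. Some segment $s\mapsto x_0+sv$ meets $E_v$ in a set of positive length. Choose $\varepsilon>0$ with $\varepsilon v\in\bar B$. By a bi-Lipschitz change of time, traverse the segment with $\dot s=1$ on $E_v$ and $\dot s=\varepsilon$ elsewhere. The image of this arc under $h_0$ has derivative in $\Psi$ almost everywhere. So it is a flow arc with velocity $v\notin\bar B$ on a set of positive measure, which is impossible.

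Thus, for almost every $x$, the two closed convex sets in (4) have the same rational points. Since $\bar B$ has interior, they coincide.

Fix an interior point $x^*$ at which (4) holds, and put $L=Dh_0(x^*)$ and $\Psi^*=\Psi(x^*,0)$. The gauge of $\Psi^*$ is a norm on its linear span. By (4), $L$ maps injectively into this span, and the functional $Lv\mapsto p\cdot v$ has norm at most $\bar H(p)$. The Hahn–Banach theorem gives a linear $\lambda_p:\mathbb R^N\to\mathbb R$ with
$$\lambda_p(Lv)=p\cdot v\quad\forall v,\qquad\qquad|\lambda_p|\le\bar H(p)\ \text{ on }\Psi^*.\tag{5}$$

*Step 4. Recovering correctors from $h$.* For small $\delta>0$, choose an integer $m\ge1/\delta$ so large that $r=\delta/m$ satisfies $|h_r-h_0|\le\delta^2$. Let $\Lambda=\xi_0+r\{0,\dots,m-1\}^n$, where $\xi_0$ is a point of $r\mathbb Z^n$ nearest to $x^*$. For $|y|\le m$, define
$$w_\delta(y)=\frac1{r\,m^n}\sum_{\xi\in\Lambda}\big(h_r(\xi+ry)-h_r(\xi)\big).$$
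These maps are uniformly Lipschitz and vanish at $0$. Along a sequence $\delta\to0$, they converge locally uniformly to some $w:\mathbb R^n\to\mathbb R^N$.

The sum for $w_\delta(y+e_i)-w_\delta(y)$ telescopes to an average of terms $\delta^{-1}(h_r(x+\delta e_i)-h_r(x))$ with $|x-x^*|=O(\delta)$. Since $|h_r-h_0|\le\delta^2$ and $h_0$ is differentiable at $x^*$, this average tends to $Le_i$. Hence $\chi(y):=w(y)-Ly$ is periodic.

Let $y(\cdot)$ solve $\dot y\in B(y)$ on a compact interval. For each $\xi\in\Lambda$, the arc $t\mapsto(\xi+ry(t/r),r)$ is a flow arc within $O(\delta)$ of $(x^*,0)$. By upper semicontinuity, its image under $h$ has derivative in $\Psi^*+o(1)\mathbb B$. Integrating, averaging over $\xi$, and passing to the limit gives
$$w(y(t))-w(y(s))\in(t-s)\Psi^*\qquad\forall s\le t.$$

By (5), $\lambda_p\circ\chi$ is a corrector for $p$. All these correctors lie in the span of the $N$ components of $\chi$, so $\kappa(B)\le N$. For a static extension, $h(x,r)=(x,r,g(x,r))$ in the identity chart. The first $n+1$ components of $\chi$ then vanish, so $\kappa(B)\le k$. ∎

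**Example V.3 (Layered media).** Let $n=2$. We specify $B$, which will depend only on $y_1$, through its polar body $B^\circ$.

(i) Given $k\in\mathbb N$, let $B^\circ=\{(q,s):|s|\le1,\ |q|\le a_s(y_1)\}$, where
$$a_s(y_1)=2-s^2+\varepsilon\sum_{j=1}^ks^{2j}\cos(2\pi jy_1).$$
Here $\varepsilon>0$ is so small that $a_s$ is positive and concave in $s$.

(ii) Let $\nu(y_1)=2+\sin(2\pi y_1)$ and $B^\circ=\nu(y_1)\mathbb B$. This is the isotropic speed limit $|\dot y|\le1/\nu(y_1)$. For $|s|\le1$, put $a_s=\sqrt{\nu^2-s^2}$.

Let $\bar a_s$ be the mean of $a_s$ over a period. In both cases,
$$\kappa(B)=\dim\operatorname{span}\{a_s-\bar a_s:|s|\le1\}.\tag{6}$$

To see this, note that averaging over $y_2$ is linear and maps correctors to correctors. We may therefore take $\chi=\chi(y_1)$. For $p=(q,s)$, condition (3) with $c=1$ says that $|s|\le1$ and $|q+\chi'|\le a_s$ almost everywhere. It can be met exactly when $|s|\le1$ and $|q|\le\bar a_s$, in which case $\chi'=(q/\bar a_s)(a_s-\bar a_s)$ works. By homogeneity, this gives "$\le$" in (6). For $q=\bar a_s$, integration forces $\chi'=a_s-\bar a_s$, which gives "$\ge$".

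In case (i), formula (6) yields $\kappa(B)=k$. This system on $\mathbb R^3$ needs exactly $k$ auxiliary states in a static extension.

In case (ii), the functions $a_s$ with $s\in(0,1)$ are linearly independent. Indeed, a finite relation $\sum_jb_j(\zeta-s_j^2)^{1/2}=0$ on $[1,9]$, with distinct $s_j$ and nonzero $b_j$, extends analytically to $\zeta>\max_js_j^2$. At that endpoint exactly one term has an unbounded derivative, which is impossible. Hence $\kappa(B)=\infty$, and $\mathcal H_B$ has no basic embedding into any finite-dimensional manifold.

## VI. Conclusion

Under Assumption II.1, the nominally well-posed systems are exactly those with a bounded extension, and two auxiliary states suffice. Two also suffice for a static extension if flows are unique. For the oscillating inclusions of Section V, the number needed in a static extension is the corrector dimension. These are representation results: robustness of an extension does not imply robustness of $\mathcal H$ to perturbations in its original coordinates.

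Two questions remain open: (i) whether the second auxiliary state in Theorems III.1 and IV.1 is ever necessary; and (ii) which set-valued systems outside the class of Section V have a basic embedding.

## Appendix: Proof of Proposition IV.2

Throughout, $\mathcal F$ is closed and flows are unique. In particular, $R$ is closed. We use three lemmas.

1. Lemma A.1 continues flow arcs beyond their endpoints in an auxiliary space.
2. Lemma A.2 constructs local clocks away from $R$.
3. Lemma A.3 constructs functions that are not Lipschitz along unwanted arcs.

For a compact set $K\subset C$, write $x\xrightarrow{a}y$ if a flow arc in $K$ of duration $a$ joins $x$ to $y$.

**Lemma A.1.** *There are a compact metrizable space $\hat K$ and a continuous map $K\times[0,1]\ni(x,s)\mapsto[x,s]\in\hat K$ such that*

*(i) $[x,s]=[y,s-a]$ whenever $x\xrightarrow{a}y$ and $a\le s$;*

*(ii) $[x,s]=[y,0]$ only if $x\xrightarrow{s}y$.*

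*Proof.* Declare $(x,s)\sim(x',s')$ if there are $y\in K$ and $r\in[0,\min\{s,s'\}]$ with $x\xrightarrow{s-r}y$ and $x'\xrightarrow{s'-r}y$. This relation is reflexive and symmetric. Suppose also that $(x',s')\sim(x'',s'')$ through $(y',r')$, where without loss of generality $r'\le r$. Uniqueness gives $y\xrightarrow{r-r'}y'$, so $x\xrightarrow{s-r'}y'$. Thus the relation is transitive.

It is closed by compactness of the flow arcs in $K$ of duration at most $1$. The quotient $\hat K$ is therefore compact and metrizable. Both properties follow from the definition. ∎

**Lemma A.2.** *Each $x_0\in C\setminus R$ has a compact neighborhood in $C$ with a continuous function $\tau$, valued in $(-1,0)$, such that $\tau(\gamma(t))=\tau(\gamma(0))+t$ for every flow arc in that neighborhood.*

*Proof.* Apply Lemma A.1 to a compact neighborhood $K$ of $x_0$ in $C$. By (ii) and uniqueness, there is $\eta\in(0,1/2]$ with $[x_0,\eta]\ne[x_0,0]$. Choose a continuous $q:\hat K\to\mathbb R$ with $q[x_0,\eta]>q[x_0,0]$, and put
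$$w(x,s)=\int_s^{s+\eta}q[x,r]\,dr.$$

For some $\delta\in(0,1/6]$, we have $\partial_sw>0$ when $s\in[0,3\delta]$ and $x$ is near $x_0$. On a smaller compact neighborhood, the equation $w(x,\theta)=w(x_0,\delta)$ thus has a unique solution $\theta(x)\in(0,2\delta)$, which is continuous in $x$.

If a flow arc in this neighborhood joins $x$ to $y$ in time $a\le\delta$, then (i) gives $w(x,a+\theta(y))=w(y,\theta(y))$. Hence $\theta(x)=a+\theta(y)$. Take $\tau=-\theta$. ∎

The next lemma uses the following theorem [14], [15]: every compact metrizable space has a continuous map $b$ into $[0,1]$ such that each continuum in a fiber of $b$ is indecomposable. The image of a nonconstant path contains a copy of $[0,1]$, which is decomposable. So $b$ is nonconstant along every nonconstant path.

**Lemma A.3.** *For each $k\ge1$, let $\Gamma_k$ be a compact set of arcs in a compact set $L_k\subset C$. Let $\sigma_k$ be a continuous map from $L_k$ to a compact metrizable space $Y_k$, nonconstant along each arc of $\Gamma_k$. Suppose that each continuous $p:Y_k\to[-1,1]$ is assigned a continuous $u_k^p:C\to[-1,1]$ equal to $p\circ\sigma_k$ on $L_k$.*

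*If $g_0:C\to\mathbb R$ is continuous and $0<\varepsilon_{k+1}\le\varepsilon_k/5$, then there are $p_1,p_2,\dots$ such that, for every $k$, the function $g_0+\sum_j\varepsilon_ju_j^{p_j}$ is not $k$-Lipschitz along any arc of $\Gamma_k$.*

*Proof.* Suppose that $p_1,\dots,p_{k-1}$ are chosen. Pick $\eta\in(0,\varepsilon_k/k)$ such that $g_0+\sum_{j<k}\varepsilon_ju_j^{p_j}$ changes by at most $\varepsilon_k/2$ within time $\eta$ along every arc of $\Gamma_k$.

Take $b:Y_k\to[0,1]$ as above. By compactness, the oscillation of $b\circ\sigma_k\circ\gamma$ is at least some $\delta>0$ for all $\gamma\in\Gamma_k$, and the durations are bounded. The function $Nb\circ\sigma_k\circ\gamma$ passes in order through at least $N\delta-1$ consecutive integers. For a large $N$ independent of $\gamma$, two successive ones are reached at times less than $\eta$ apart.

Put $p_k=\cos(\pi Nb)$. Between these two times, the $k$th term changes by $2\varepsilon_k$, and all later terms together by at most $\varepsilon_k/2$. The whole sum therefore changes by at least $\varepsilon_k>k\eta$. ∎

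We now prove Proposition IV.2. A *first integral* is a continuous function on a relatively open subset of $C$ that is constant along the flow arcs in that subset. Products with cutoff functions are extended by zero.

*Step 1. The first row.* Lemma A.2 and the Lindelöf property give countably many compact sets $K_i\subset C\setminus R$, with relative interiors $U_i$ and clocks $\tau_i$, and nonnegative functions $\psi_i\in C_c^\infty(\mathbb R^d)$ such that
$$C\cap\operatorname{supp}\psi_i\subset U_i,\qquad\sum_i\|\psi_i\|_{C^1}<\infty,\qquad\ell_1:=\sum_i\psi_i>0\ \text{ on }C\setminus R.$$
For rational $c\in(-1,0)$, define
$$W_{i,c}=\{x\in U_i:\tau_i(x)<c\},\qquad\sigma_{i,c}(x)=[x,c-\tau_i(x)]\in\hat K_i .$$
By Lemma A.1(i), $\sigma_{i,c}$ is constant along flow arcs in $W_{i,c}$. Fix a metric on each $\hat K_i$ and a compact exhaustion of each $W_{i,c}$.

List the triples $(i,c,m)$, with $m$ a positive integer, so that each appears infinitely often. For the $k$th triple, let $\sigma_k=\sigma_{i,c}$, and let $L_k$ be the $m$th set in the exhaustion of $W_{i,c}$. Let $\Gamma_k$ consist of the $m$-Lipschitz arcs in $L_k$ of duration at most $m$ whose endpoints have $\sigma_k$-images at least $1/m$ apart.

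Choose $\chi_k\in C_c^\infty(\mathbb R^d,[0,1])$ equal to $1$ on $L_k$, with $C\cap\operatorname{supp}\chi_k\subset W_{i,c}$. Apply Lemma A.3 with $u_k^p=\chi_k\,(p\circ\sigma_k)$ and $g_0=\sum_i\psi_i\tau_i$, taking $\varepsilon_k$ so small that $\sum_k\varepsilon_k\|\chi_k\|_{C^1}<\infty$. Put
$$g_1=\sum_i\psi_i\tau_i+\sum_k\varepsilon_k\chi_k\,(p_k\circ\sigma_k),\qquad
A_1=\sum_i\tau_i\,\mathrm d\psi_i+\sum_k\varepsilon_k(p_k\circ\sigma_k)\,\mathrm d\chi_k .$$
The series converge uniformly. Along a flow arc, each $\tau_i$ has derivative $1$ and each $p_k\circ\sigma_k$ is locally constant, wherever they are defined. Summing the product rule shows that flow arcs satisfy the first row of (1).

*Step 2. The converse away from $R$.* Let $\gamma$ be a Lipschitz arc in $C\cap\{\psi_i>0\}$ that satisfies the first row of (1). Write $\tau=\tau_i$.

Since $g_1\circ\gamma$ is Lipschitz, $\sigma_{i,c}$ is constant along every subarc in $W_{i,c}$. Otherwise, some subarc would belong to $\Gamma_k$ for arbitrarily large $k$. Let $I$ be a compact subinterval, and let $t^*$ maximize $\tau\circ\gamma$ over $I$. Then $\sigma_{i,c}\circ\gamma$ is constant on $I$ for each rational $c\in(\tau(\gamma(t^*)),0)$. Letting $c$ decrease to $\tau(\gamma(t^*))$ and using Lemma A.1(ii), we obtain
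$$\gamma(s)\xrightarrow{\ \tau(\gamma(t^*))-\tau(\gamma(s))\ }\gamma(t^*)\quad\text{in }K_i,\qquad\forall s\in I.\tag{7}$$
As $I$ shrinks to a point $t_0$, the arcs in (7) have bounded speed and vanishing duration, so they shrink to $\gamma(t_0)$. Hence every first integral is locally constant along $\gamma$, wherever it is defined.

On $U_i$ we can write
$$g_1=\ell_1\tau+\sum_j\varphi_jw_j,\qquad A_1=\tau\,\mathrm d\ell_1+\sum_jw_j\,\mathrm d\varphi_j,$$
where $(\varphi_j,w_j)$ runs through the pairs $(\psi_{i'},\tau_{i'}-\tau)$ and $(\varepsilon_k\chi_k,p_k\circ\sigma_k)$. Each $w_j$ is a first integral bounded by $1$. Thus $(\varphi_jw_j)\circ\gamma$ is Lipschitz with derivative $w_j\,\mathrm d\varphi_j(\dot\gamma)$.

Subtracting these terms from (1) shows that $(\ell_1\tau)\circ\gamma$ is Lipschitz with derivative $\ell_1+\tau\,\mathrm d\ell_1(\dot\gamma)$. Since $\ell_1$ is $C^1$ and positive along $\gamma$, the quotient rule gives $\tau(\gamma(t))=\tau(\gamma(0))+t$. Now (7) with $I=[0,t]$ reads $\gamma(0)\xrightarrow{t}\gamma(t)$. This holds for every $t$, so uniqueness gives $\gamma\in\mathcal F$.

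*Step 3. The second row.* For $k\ge1$, apply Lemma A.1 to $C\cap(k+1)\mathbb B$, and redefine the data of Lemma A.3. Let $L_k=R\cap k\mathbb B$ and $\sigma_k(x)=[x,0]$, which is injective. Let $\Gamma_k$ consist of the $k$-Lipschitz arcs in $L_k$ of duration at most $k$ with endpoints at least $1/k$ apart. Let $\chi_k:\mathbb R^d\to[0,1]$ be smooth, equal to $1$ on $k\mathbb B$, and supported in the interior of $(k+1)\mathbb B$. Put
$$Q_k^p(x)=2\int_0^{1/2}p[x,s]\,ds,\qquad u_k^p=\chi_kQ_k^p .$$
By Lemma A.1(i), $Q_k^p=p\circ\sigma_k$ on $L_k$, and $Q_k^p$ has derivative $2(p[x,1/2]-p[x,0])$ along flow arcs in its domain.

Apply Lemma A.3 with $g_0=0$ and $\sum_k\varepsilon_k\|\chi_k\|_{C^1}<\infty$, and set
$$g_2=\sum_k\varepsilon_k\chi_kQ_k^{p_k},\qquad
\ell_2=2\sum_k\varepsilon_k\chi_k\big(p_k[\cdot,\tfrac12]-p_k[\cdot,0]\big),\qquad
A_2=\sum_k\varepsilon_kQ_k^{p_k}\,\mathrm d\chi_k .$$
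Flow arcs satisfy the second row of (1). A nonconstant Lipschitz arc in $R$ does not, because it has a subarc that lies in $\Gamma_k$ for all large $k$.

*Step 4. Conclusion.* Let a Lipschitz arc $\gamma:[0,T]\to C$ satisfy (1). Let $[a,b]$ be the closure of a component of $\{t:\gamma(t)\notin R\}$. By Step 2, concatenation, and closedness of $\mathcal F$, the restriction of $\gamma$ to $[a,b]$ is a flow arc. If $\gamma(a)\in R$, uniqueness makes this restriction constant, which is impossible. Hence $\gamma(a)\notin R$, and so $a=0$.

Thus $\gamma$ consists of a flow arc, possibly trivial, followed possibly by a Lipschitz arc in $R$. The latter is constant by Step 3. If $R$ contains no nonconstant Lipschitz arc, it is constant without using the second row. In either case $\gamma\in\mathcal F$. ∎
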